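# The Sharp Sample Size of Sample Average Approximation for Convex Programs with Second Order Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst case sample size of unregularized sample average approximation (SAA) for convex programs with a second order dominance constraint. The decision lies in the Euclidean unit ball of $\mathbb R^n$, the cost $f$ is convex and the outcome $G$ is concave. The data are bounded and Lipschitz with constant one, and the Slater condition holds with margin $\gamma$. Let $c\in[0,1]$ be such that $f+cG$ is convex. We show that a sample of order

$$\frac{n}{\varepsilon(c+\varepsilon)}+\frac{\log(1/\beta)}{\gamma^2\varepsilon^2}$$

makes every $\varepsilon/2$-optimal SAA solution $\varepsilon$-feasible and $\varepsilon$-optimal with probability $1-\beta$. This order is also necessary when $\varepsilon,\beta,\gamma$ are below an absolute constant. For maximization of the expected outcome ($c=1$), the dimension thus enters through $n/\varepsilon$, although uniform convergence of the constraints requires $n/\varepsilon^2$ samples. For a general convex cost ($c=0$), the order $n/\varepsilon^2$ cannot be avoided. In these two cases the lower bound holds for exact solutions, however ties are broken. For $c=1$ we also obtain an upper bound without any constraint qualification, by allowing a tolerance in the sampled constraints.

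**Key words.** Second order dominance, sample average approximation, sample complexity, stability, utility multiplier, lower bound

## 1 Introduction

An integrable random outcome $Z$ dominates a benchmark $Y$ in the second order, written $Z\succeq_2Y$, if

$$\mathbb E[(t-Z)_+]\le \mathbb E[(t-Y)_+],\qquad\forall t\in\mathbb R,$$

where $(a)_+=\max\{a,0\}$. Equivalently, no decision maker with a concave nondecreasing utility prefers $Y$ to $Z$. Dentcheva and Ruszczyński [5, 6] proposed using this relation as a constraint:

$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad G(x,\xi)\succeq_2Y(\xi).\tag{1}$$

Here $X\subset\mathbb R^n$, the random element $\xi$ has distribution $P$, and $G(\cdot,\xi)$ is concave. In the basic model $f=-G$, so that one maximizes the expected outcome among the decisions that dominate the benchmark.

With $H(x,t,\xi):=(t-G(x,\xi))_+-(t-Y(\xi))_+$, problem (1) is the case $T=\mathbb R$ of

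$$\min_{x\in X}\ \mathbb E_P[f(x,\xi)]\quad\text{s.t.}\quad \mathbb E_P[H(x,t,\xi)]\le0,\quad\forall t\in T.\tag{2}$$

One usually takes a smaller compact set $T$, so that the Slater condition can hold. The SAA method replaces $P$ by the empirical measure $P_N$ of $N$ independent observations. This paper asks how large $N$ has to be.

Liu and Xu [13] studied the stability of (2) through the pseudometric $\mathscr D(P,Q)$ of Römisch [18], which is the largest difference between the $P$- and $Q$-expectations of the functions $f(x,\cdot)$ and $H(x,t,\cdot)$. For accuracy $\varepsilon$, confidence $1-\beta$ and Slater margin $\gamma$, their Remark 3.7 gives a sample size of order

$$\frac{n\log(1/(\gamma\varepsilon))+\log(1/\beta)}{\gamma^2\varepsilon^2}.\tag{3}$$

Their estimate also covers nonconvex costs and light tailed data. The product $n/\varepsilon^2$ appears as well in the work of Wang and Ahmed [21] on expectation constraints and of Hu, Homem-de-Mello and Mehrotra [11] on dominance constraints. Oliveira and Thompson [16] localize uniform convergence to near-optimal sets, which helps when those sets are small.

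More is known when there are no stochastic constraints. For convex Lipschitz costs, Feldman [7] showed that uniform convergence can require $n/\varepsilon^2$ samples and that SAA can require $n/\varepsilon$. Carmon, Livni and Yehudayoff [4] proved that $n/\varepsilon+1/\varepsilon^2$ samples suffice for SAA, up to a logarithmic factor. Burla and Livni [3] showed that linear dependence on $n$ persists when the SAA solution is unique. The argument of [4] applies to the function being minimized. In (2), one must also control a continuum of constraints, most of which may carry no multiplier.

We give matching upper and lower bounds for (2). The data are convex, bounded and Lipschitz (Assumption 2.1), and the Slater condition (Assumption 2.2) holds unless stated otherwise. The answer depends on a number $c\in[0,1]$ such that $f+cG$ is convex. One can always take $c=0$. One can take $c=1$ when $f=-G$. More generally, $c$ is admissible when $f$ is a convex function minus $U(G)$, for a concave utility $U$ with slope at least $c$. The contributions are the following.

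- We prove that a sample of order
$$\frac{n}{\varepsilon(c+\varepsilon)}+\frac{\log(1/\beta)}{\gamma^2\varepsilon^2}\tag{4}$$
suffices for all $\varepsilon/2$-optimal SAA solutions (Theorem 3.3). For the basic model, this reduces the coefficient of $n$ in (3) to $1/\varepsilon$. A bound on $\mathscr D(P,P_N)$ cannot give this result (Remark 3.8).

- We prove that (4) is necessary for every $n$ and $c$, when $\varepsilon,\beta,\gamma$ are below an absolute constant (Theorem 3.7). For $c=0$ and $c=1$, this holds even for exact solutions. Consequently, the rate of [4] fails for expectation constraints in general, but it holds for the basic dominance model.

- We identify which thresholds are expensive. The constraint at $t$ is governed by the marginal utility at $t$ implied by the cost and the Lagrange multiplier (Theorem 3.2). The underlying stability theorem holds for arbitrary perturbations of $P$ and uses only a linearization of the problem (Theorem 2.4).

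- For problem (1) with $c=1$ and no constraint qualification, we show that SAA with a constraint tolerance needs at most order $n/\varepsilon+n^{2/3}\varepsilon^{-2}\log(1/\beta)$ samples (Corollary 3.5).

We take from [4] the idea of splitting a convex integrand into a tangent plane and a nonnegative remainder. Linearization at an optimal solution was used for optimal values by Guigues, Juditsky and Nemirovski [9]. The step specific to dominance is inequality (8), by which a single remainder controls all thresholds. Our lower bounds use the coding construction of [7], together with the idea from [3] of letting a linear term record the sample in the minimizer. They concern unregularized SAA only. For dimension-free bounds under regularization in related problems, see [14, 19, 22].

Section 2 treats general perturbations of $P$. Section 3 treats the empirical measure and proves both bounds. A concentration lemma is proved in the appendix.

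We write $Qg:=\mathbb E_Q[g(\xi)]$, so that $Qf(x)$ and $QH(x,t)$ are expectations over $\xi$. The norm $\|\cdot\|$ is Euclidean, and $d(x,A)$ is the distance from $x$ to a set $A$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Sensitivity analysis

For a probability measure $Q$, consider

$$\min_{x\in X}\ Qf(x)\quad\text{s.t.}\quad QH(x,t)\le0,\quad\forall t\in T.\tag{5}$$

Let $\vartheta(Q)$ be its optimal value. For $\tau\ge0$, let $S_\tau(Q)$ be the set of its feasible points with $Qf(x)\le\vartheta(Q)+\tau$.

**Assumption 2.1**

(a) *$X$ is a nonempty compact convex subset of the unit ball of $\mathbb R^n$, and $T\subset[-1,1]$ is nonempty and compact.*

(b) *The functions $f,G,Y$ are measurable in $\xi$ and bounded by $1$ in absolute value for $x\in X$. For every $\xi$, the function $f(\cdot,\xi)$ is convex, $G(\cdot,\xi)$ is concave, and both are $1$-Lipschitz on $\mathbb R^n$.*

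(c) *The number $c\in[0,1]$ is such that $f_0:=f+cG$ is convex in $x$ for every $\xi$.*

Other bounds and Lipschitz constants reduce to these by scaling. For $x\in X$, the function $H(x,\cdot,\xi)$ is constant on $(-\infty,-1]$ and on $[1,\infty)$. Hence $T=[-1,1]$ gives problem (1).

**Assumption 2.2** *There are $\bar x\in X$ and $\gamma\in(0,1]$ such that $PH(\bar x,t)\le-\gamma$ for all $t\in T$.*

Fix an optimal solution $x^*$ of (2). The Lagrange multiplier theorem for convex constraints with values in $C(T)$ [15, Section 8.3] gives a finite nonnegative measure $\mu$ on $T$ such that

$$\vartheta(P)=\min_{x\in X}\Big\{Pf(x)+\int_TPH(x,t)\,\mu(dt)\Big\},\tag{6}$$

with the minimum attained at $x^*$. Evaluating at $\bar x$ gives $\mu(T)\le2/\gamma$. Define

$$\varphi(y):=-cy+\int_T(t-y)_+\,\mu(dt),\qquad m(t):=c+\mu\big(T\cap[t,\infty)\big).$$

The function $\varphi$ is convex and nonincreasing, $m$ is nonincreasing, and $-\varphi'=m$ almost everywhere. Following the utility interpretation of multipliers in [5, 6], we call $m$ the *implied marginal utility*.

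The next lemma replaces $f$ and $G$ by affine functions without lowering the Lagrangian value (6).

**Lemma 2.3** *Let Assumptions 2.1 and 2.2 hold. There are functions $\hat f(x,\xi)$ and $\hat G(x,\xi)$, affine in $x$ and measurable in $\xi$, with the following properties. Here $\hat H$ denotes $H$ with $\hat G$ in place of $G$.*

(i) *$\hat f\le f$ and $\hat G\ge G$, with equality at $x^*$. The gradients of $\hat f$ and $\hat G$ have norm at most $1$.*

(ii) *For every $x\in X$,*
$$P\hat f(x)+\int_TP\hat H(x,t)\,\mu(dt)\ge\vartheta(P).\tag{7}$$

(iii) *The remainder $R:=f-\hat f+\int_T(H-\hat H)\,d\mu$ satisfies, for all $x$, $\xi$ and $t\in\mathbb R$,*
$$R(x,\xi)\ge(f-\hat f)(x,\xi)\ge0,\qquad R(x,\xi)\ge m(t)\,(H-\hat H)(x,t,\xi)\ge0.\tag{8}$$

**Proof.** Up to a term independent of $x$, the integrand in (6) is $f_0+\varphi\circ G$. It is convex and Lipschitz in $x$, with a modulus independent of $\xi$. For such an integrand, the subdifferential of the expectation is the set of expectations of measurable subgradient selections [20, Theorem 7.47]. Since $x^*$ attains (6), there is a measurable selection $\zeta(\xi)\in\partial_x(f_0+\varphi\circ G)(x^*,\xi)$ with

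$$\langle P\zeta,x-x^*\rangle\ge0,\qquad\forall x\in X.\tag{9}$$

The sum rule and the chain rule for monotone convex compositions [10, Section VI.4] give a decomposition $\zeta=\zeta_0+a\zeta_1$, where

$$\zeta_0\in\partial_xf_0(x^*,\xi),\qquad-\zeta_1\in\partial_x(-G)(x^*,\xi),\qquad a\in\partial\varphi(G(x^*,\xi)).$$

These three objects can be chosen measurably in $\xi$ [17, Theorems 14.16 and 14.56]. Put

$$\hat f_0:=f_0(x^*,\xi)+\langle\zeta_0,x-x^*\rangle,\qquad\hat G:=G(x^*,\xi)+\langle\zeta_1,x-x^*\rangle,\qquad\hat f:=\hat f_0-c\hat G.$$

Part (i). We have $\hat f_0\le f_0$ and $\hat G\ge G$, hence $\hat f\le f$, with equalities at $x^*$. An affine function supporting a $1$-Lipschitz convex or concave function on $\mathbb R^n$ has gradient of norm at most $1$.

Part (ii). Convexity of $\varphi$ gives

$$\hat f_0(x,\xi)+\varphi(\hat G(x,\xi))\ge f_0(x^*,\xi)+\varphi(G(x^*,\xi))+\langle\zeta(\xi),x-x^*\rangle.$$

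Taking expectations and using (6) and (9), we obtain (7).

Part (iii). Since $\hat G\ge G$, we have $H\ge\hat H$, which proves the first chain in (8). For the second,

$$R=f_0-\hat f_0+\varphi(G)-\varphi(\hat G)\ge\int_G^{\hat G}m(y)\,dy\ge m(t)\int_G^{\hat G}\mathbf 1\{y\le t\}\,dy.$$

The last integral equals $(t-G)_+-(t-\hat G)_+=H-\hat H$. ■

Inequality (8) does not require $\mu$ to put mass at or near $t$. The constant $c$ and all multiplier mass above $t$ contribute to it.

We measure perturbations on the class

$$\hat{\mathscr G}:=\big\{\hat f(x,\cdot),\ \hat H(x,t,\cdot),\ f(\bar x,\cdot),\ H(\bar x,t,\cdot):\ x\in X,\ t\in[-1,1]\big\},$$

using the *tangent pseudometric* $\hat{\mathscr D}(P,Q):=\sup_{g\in\hat{\mathscr G}}|Pg-Qg|$. The class is determined by the true problem and does not depend on $Q$.

**Theorem 2.4** *Let Assumptions 2.1 and 2.2 hold, and suppose that $\delta:=\hat{\mathscr D}(P,Q)\le\gamma$. Then:*

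(i) *problem (5) is feasible, and $|\vartheta(Q)-\vartheta(P)|\le3\delta/\gamma$;*

(ii) *for all $\tau\ge0$, $x\in S_\tau(Q)$ and $t\in\mathbb R$,*
$$Q(f-\hat f)(x)\le\tau+\frac{6\delta}{\gamma},\qquad m(t)\,Q(H-\hat H)(x,t)\le\tau+\frac{6\delta}{\gamma}.$$

**Proof.** The linearization is exact at $x^*$. Hence, for $t\in T$,

$$QH(x^*,t)\le\delta,\qquad QH(\bar x,t)\le\delta-\gamma,\qquad Qf(x^*)\le\vartheta(P)+\delta.$$

Let $s=\delta/\gamma$. By convexity, $(1-s)x^*+s\bar x$ is feasible for (5), and

$$\vartheta(Q)\le Qf(x^*)+2s\le\vartheta(P)+3\delta/\gamma.\tag{10}$$

Now let $x$ be feasible for (5). By (7) and $1+\mu(T)\le3/\gamma$,

$$\begin{aligned}Qf(x)&\ge Qf(x)+\int_TQH(x,t)\,\mu(dt)\\&=Q\hat f(x)+\int_TQ\hat H(x,t)\,\mu(dt)+QR(x)\\&\ge\vartheta(P)-3\delta/\gamma+QR(x).\end{aligned}\tag{11}$$

Since $R\ge0$, (10) and (11) prove (i). For $x\in S_\tau(Q)$ they give $QR(x)\le\tau+6\delta/\gamma$, and (ii) follows from (8). ■

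The points of $S_\tau(Q)$ may be far from $x^*$. Part (ii) says that their constraint values are nevertheless close to those of the linearized problem wherever $m(t)$ is not small.

## 3 Empirical probability measure

Let $\xi^1,\dots,\xi^N$ be independent with distribution $P$, and let $P_N$ be their empirical measure. The *SAA problem* is (5) with $Q=P_N$. We call $x\in X$ an *$\varepsilon$-solution* of (2) if

$$Pf(x)\le\vartheta(P)+\varepsilon\qquad\text{and}\qquad\theta(x):=\max_{t\in T}\,(PH(x,t))_+\le\varepsilon.$$

We say that SAA *succeeds at accuracy $\varepsilon$* if $S_{\varepsilon/2}(P_N)$ is nonempty and consists of $\varepsilon$-solutions.

### 3.1 Sufficient sample size

The tangent pseudometric converges at a rate that does not involve $n$.

**Lemma 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $u\ge1$. With probability at least $1-e^{-u}$, we have $\hat{\mathscr D}(P,P_N)\le C\sqrt{u/N}$.*

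**Proof.** Let $\sigma_i$ be independent random signs. For vectors $v_i$ of norm at most one, $\mathbb E\|\sum_i\sigma_iv_i\|\le\sqrt N$. Since $\|x-x^*\|\le2$, Lemma 2.3(i) gives

$$\mathbb E\sup_{x\in X}\Big|\sum_i\sigma_i\hat f(x,\xi^i)\Big|\le3\sqrt N,\qquad\mathbb E\sup_{x\in X,\,|t|\le1}\Big|\sum_i\sigma_i\big(t-\hat G(x,\xi^i)\big)\Big|\le4\sqrt N.$$

By the contraction inequality [12, Theorem 4.12], applying $(\cdot)_+$ to each summand at most doubles the second bound. The same argument covers $f(\bar x,\cdot)$, $(t-G(\bar x,\cdot))_+$ and $(t-Y)_+$. Symmetrization now yields $\mathbb E\hat{\mathscr D}(P,P_N)\le C/\sqrt N$.

Changing one observation changes $\hat{\mathscr D}(P,P_N)$ by at most $C/N$. The bounded differences inequality [2, Theorem 6.2] gives the claim. ■

**Theorem 3.2** *Let Assumptions 2.1 and 2.2 hold. Let $\beta\in(0,1)$, $u=\log(3/\beta)$ and $\Lambda=(n+u)/N$. There are absolute constants $C_0,C$ such that, if $N\ge C_0u/\gamma^2$, the following assertions hold together with probability at least $1-\beta$.*

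(i) *$\hat{\mathscr D}(P,P_N)\le\min\{\gamma,C\sqrt{u/N}\}$, the SAA problem is feasible, and*
$$|\vartheta(P_N)-\vartheta(P)|\le\frac C\gamma\sqrt{\frac uN}.$$

(ii) *For all $\tau\ge0$, $x\in S_\tau(P_N)$ and $t\in[-1,1]$, with $b:=\tau+\gamma^{-1}\sqrt{u/N}$ and $b/0:=\infty$,*
$$|(P-P_N)f(x)|\le C\Big(\sqrt{u/N}+\Lambda+\sqrt{\Lambda b}\Big),\tag{12}$$
$$|(P-P_N)H(x,t)|\le C\Big(\sqrt{u/N}+\Lambda+\sqrt{\Lambda\min\{1,\,b/m(t)\}}\Big).\tag{13}$$

**Proof.** The functions $f-\hat f$ on $X$ and $H-\hat H$ on $X\times[-1,1]$ take values in $[0,4]$ and are $4$-Lipschitz. Apply Lemma 4.1 of the appendix to each of them, and apply Lemma 3.1. All three conclusions hold with probability at least $1-3e^{-u}=1-\beta$. We work on this event.

Part (i) follows from Lemma 3.1 and Theorem 2.4(i) when $C_0$ is large.

Part (ii). Theorem 2.4(ii) gives

$$P_N(f-\hat f)(x)\le Cb,\qquad P_N(H-\hat H)(x,t)\le C\min\{1,b/m(t)\}.\tag{14}$$

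Write $(P-P_N)H=(P-P_N)\hat H+(P-P_N)(H-\hat H)$. The first term is at most $\hat{\mathscr D}(P,P_N)$ in absolute value. Lemma 4.1 bounds the second by

$$C\Big(\Lambda+\sqrt{\Lambda\,P_N(H-\hat H)(x,t)}\Big).$$

Together with (14), this proves (13). The same decomposition of $f$ proves (12). ■

**Theorem 3.3** *Let Assumptions 2.1 and 2.2 hold. Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $m_0\in[0,1]$. There is an absolute constant $C_1$ such that, if*

$$N\ge C_1\left(\frac{n}{\varepsilon(m_0+\varepsilon)}+\frac{\log(1/\beta)}{\gamma^2\varepsilon^2}\right),\tag{15}$$

*then with probability at least $1-\beta$ the set $S_{\varepsilon/2}(P_N)$ is nonempty, and each of its points satisfies*

$$Pf(x)\le\vartheta(P)+\varepsilon,\qquad PH(x,t)\le\varepsilon\quad\text{for all }t\in T\text{ with }m(t)\ge m_0.$$

*In particular, (15) with $m_0=c$ implies that SAA succeeds at accuracy $\varepsilon$ with probability at least $1-\beta$.*

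**Proof.** Fix $\omega\in(0,1/4]$. If $C_1$ is large in terms of $\omega$, then Theorem 3.2 applies, and

$$\frac1\gamma\sqrt{\frac uN}\le\omega\varepsilon,\qquad\Lambda\le\omega^2\varepsilon(m_0+\varepsilon)\le2\omega^2\varepsilon.$$

Take $\tau=\varepsilon/2$, so that $b\le\varepsilon$. If $m(t)\ge m_0$, then

$$\min\{1,b/m(t)\}\le\frac{2\varepsilon}{m_0+\varepsilon}.$$

Thus the error in the optimal value and the right sides of (12) and (13) are all at most $C\omega\varepsilon$. Choose $\omega$ with $C\omega\le1/4$. For $x\in S_{\varepsilon/2}(P_N)$ we obtain

$$Pf(x)\le\vartheta(P_N)+\varepsilon/2+\varepsilon/4\le\vartheta(P)+\varepsilon.$$

At the thresholds concerned, $PH(x,t)\le P_NH(x,t)+\varepsilon/4\le\varepsilon/4$. The last assertion follows because $m\ge c$ everywhere. ■

Taking $m_0=1$ shows that the guarantee on the cost never needs a dimension term larger than $n/\varepsilon$. Only feasibility can need more, and only at thresholds where the implied marginal utility is small.

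We next consider the distance to the solution set, under the growth condition of [13, Theorem 3.10].

**Corollary 3.4** *Let Assumptions 2.1 and 2.2 hold. Suppose that, for some $\rho,\varsigma>0$,*

$$Pf(x)+\rho\theta(x)\ge\vartheta(P)+\varsigma\,d(x,S_0(P))^2,\qquad\forall x\in X.$$

*Let $\beta\le1/2$ and $\varepsilon=\varsigma\alpha^2/(1+\rho)\le1$. If (15) holds with $m_0=c$, then with probability at least $1-\beta$ every optimal SAA solution is within distance $\alpha$ of $S_0(P)$.*

**Proof.** An $\varepsilon$-solution satisfies $\varsigma\,d(x,S_0(P))^2\le(1+\rho)\varepsilon$. ■

For fixed positive $c,\gamma,\rho,\varsigma$, the sample size is of order $n\alpha^{-2}+\alpha^{-4}\log(1/\beta)$. The corresponding order in [13] is $\alpha^{-4}(n\log(1/\alpha)+\log(1/\beta))$.

Problem (1) itself has no Slater point. The explicit dependence on $\gamma$ in Theorem 3.2 lets us treat it by introducing a tolerance.

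**Corollary 3.5** *Let Assumption 2.1 hold with $T=[-1,1]$ and $c=1$, and let (1) be feasible. Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$. Consider*

$$\min_{x\in X}\ P_Nf(x)\quad\text{s.t.}\quad P_NH(x,t)\le\varepsilon/2,\quad\forall t\in\mathbb R.\tag{16}$$

*There is an absolute constant $C_2$ such that, if*

$$N\ge C_2\left(\frac n\varepsilon+\frac{n^{2/3}\log(1/\beta)}{\varepsilon^2}\right),$$

*then with probability at least $1-\beta$ problem (16) is feasible and all its $\varepsilon/2$-optimal solutions are $\varepsilon$-solutions of (1).*

**Proof.** The proofs leading to Theorem 3.2 are unchanged if a constant is subtracted from $H$. Apply that theorem to $H-\varepsilon/2$, with $\tau=\gamma=\varepsilon/2$ and with an optimal solution of (1) as the Slater point $\bar x$.

Fix a small $\omega>0$. For large $C_2$ the theorem applies, and

$$\sqrt{u/N}\le\omega\varepsilon n^{-1/3},\qquad\Lambda\le\omega^2\varepsilon.$$

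Since also $\Lambda\le2nu/N$,

$$\Lambda b\le\frac{\Lambda\varepsilon}2+\frac{4n}{\varepsilon}\Big(\frac uN\Big)^{3/2}\le5\omega^2\varepsilon^2.$$

For small enough $\omega$, the quantity $\hat{\mathscr D}(P,P_N)$ and the errors in (12) and (13) are therefore at most $\varepsilon/4$. In particular, $\bar x$ is feasible for (16). Every $\varepsilon/2$-optimal solution $x$ of (16) then satisfies $PH(x,t)\le3\varepsilon/4$ for all $t$, and

$$Pf(x)\le P_Nf(\bar x)+\varepsilon/2+\varepsilon/4\le Pf(\bar x)+\varepsilon.\qquad■$$

### 3.2 Necessary sample size

The lower bounds use a cube whose vertices have been lifted to well separated points. The functions $g$ below are of the type introduced by Feldman [7].

**Lemma 3.6** *For every $k\ge1$ there are points $z_v=(v/\sqrt k,w_v)\in\mathbb R^k\times\mathbb R^{6k}$, indexed by $v\in\{-1,1\}^k$, with $\|w_v\|=1$ and the following properties. Let $Z$ be their convex hull, and write $z=(a,w)$.*

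(i) *If $p\in\mathbb R^k$ has no zero coordinate, then $z_{\operatorname{sign}p}$ is the unique maximizer of $\langle p,a\rangle$ over $Z$.*

(ii) *For $j\le k$ and $s=\pm1$, there is a convex $2$-Lipschitz function $g(\cdot,j,s)$ on $\mathbb R^{7k}$, with values in $[0,1]$ on $Z$, such that $g(z_v,j,s)=\mathbf 1\{v_j\ne s\}$ for every $v$.*

**Proof.** Consider the unit vectors in $(6k)^{-1/2}\{-1,1\}^{6k}$. By Hoeffding's inequality, the fraction of them having inner product greater than $1/2$ with a given one is at most $e^{-6k/8}<2^{-k}$. A greedy choice therefore gives $2^k$ vectors $w_v$ with pairwise inner products at most $1/2$.

Part (i) holds because exactly one of the points $z_v$ attains the maximum. For (ii), take

$$g(z,j,s):=\max_{v:\,v_j=-s}\big(2\langle w,w_v\rangle-1\big)_+.\qquad■$$

**Theorem 3.7** *There is an absolute constant $\kappa>0$ with the following property. Let $n\ge1$, $c\in[0,1]$, $\varepsilon,\beta,\gamma\in(0,\kappa]$ and*

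$$1\le N\le\kappa\left(\frac{n}{\varepsilon(c+\varepsilon)}+\frac{\log(1/\beta)}{\gamma^2\varepsilon^2}\right).\tag{17}$$

*Then there is a problem satisfying Assumptions 2.1 and 2.2, with finitely supported $P$ and $T=\{0\}$, on which SAA fails at accuracy $\varepsilon$ with probability greater than $\beta$.*

*If $c=0$ or $c=1$, then with probability greater than $\beta$ no exact optimal solution of the SAA problem is an $\varepsilon$-solution. If $c=1$, one can take $f=-G$.*

**Proof.** In the problems below, $X$ lies in the ball of radius $2$, and the bounds and Lipschitz constants of the data are at most $4$. Shrinking $X$ by a factor $2$ and dividing $f,G,Y$ by $8$ restores Assumption 2.1. This keeps $c$ and $T=\{0\}$, and divides $\varepsilon$ and $\gamma$ by $8$, so it affects only the value of $\kappa$. Problems of smaller dimension are embedded in $\mathbb R^n$ by adding zero coordinates. We take $\kappa\le1/400$ and put $B=\log(1/\beta)/(\gamma\varepsilon)^2$.

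*Case 1: $N\le B/200$.* Let $X=[0,2]$, let $\xi$ be uniform on $\{0,1\}$, and set

$$G(x,0)=-1-2\gamma(x-1),\quad G(x,1)=x,\quad Y(0)=0,\quad Y(1)=-1,\quad f=-G.$$

Then $PH(x,0)=\gamma(x-1)$, so $x=0$ has Slater margin $\gamma$. The expected cost is affine with slope at most $-1/4$, and $x^*=1$.

Let $\hat p$ be the sample frequency of $\xi=0$, and let $\Delta=5\gamma\varepsilon$. We have

$$P_NH(x,0)=2\hat p-1+2\gamma\hat p\,(x-1).$$

On the event $A=\{\hat p\ge1/2+\Delta\}$, every feasible point of the SAA problem satisfies $x\le1-5\varepsilon$. Its true cost therefore exceeds $\vartheta(P)+\varepsilon$.

Let $Q$ give probability $1/2+\Delta$ to $\xi=0$. A binomial variable with $N$ trials and success probability greater than $1/N$ is at least its mean with probability greater than $1/4$ [8]. Hence $Q^{\otimes N}(A)\ge1/4$, the case $N=1$ being immediate. By the Cauchy–Schwarz inequality,

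$$P^{\otimes N}(A)\ge\frac{Q^{\otimes N}(A)^2}{(1+4\Delta^2)^N}\ge\frac1{16}e^{-100N\gamma^2\varepsilon^2}\ge\frac{\sqrt\beta}{16}>\beta.$$

In the remaining cases $N>B/200$. Together with (17), this gives

$$\varepsilon^2N\ge1,\qquad\varepsilon(c+\varepsilon)N\le2\kappa n.\tag{18}$$

*Case 2: $N>B/200$ and $c\ge1/544$.* Let $k=\lceil32\varepsilon N\rceil$. By (18), $7k\le n$ if $\kappa$ is small. Take $X=Z$ from Lemma 3.6. Let $\xi$ equal each $j\in\{1,\dots,k\}$ with probability $8\varepsilon/k$, and let it equal $0$ otherwise. With the conventions $a_0=0$ and $g(z,0,1)=0$, put

$$\ell(z,j)=a_j-\frac1{2N}\sum_{i=1}^ka_i,\qquad G(z,j)=-g(z,j,1)+\iota\,\ell(z,j),\qquad f=-G,\qquad Y=-3.$$

Here $\iota>0$ is so small that $\iota\ell$ is $1$-Lipschitz and $|\iota\ell|\le\varepsilon$ on $Z$. Since $H(z,0,\xi)\le-1$, every point is a Slater point.

Let $N_j$ count the observations equal to $j$. Then $P_N\ell(z)=N^{-1}\sum_j(N_j-1/2)a_j$. By Lemma 3.6(i), this function has the unique maximizer $z_v$, where $v_j=1$ exactly when $j$ has been observed. The sample average of $g$ vanishes at $z_v$. Hence $z_v$ is the unique SAA solution.

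The number of nonzero observations has mean $8\varepsilon N\le k/4$. By Markov's inequality, with probability at least $1/2$ more than $k/2$ indices are unobserved. The true mean of $g$ at $z_v$ then exceeds $4\varepsilon$, while at $z_{(1,\dots,1)}$ it is zero. Since $|\iota\ell|\le\varepsilon$, we obtain $Pf(z_v)>\vartheta(P)+2\varepsilon$.

*Case 3: $N>B/200$ and $c<1/544$.* Put

$$q=\min\{1,\varepsilon/(32c)\},\qquad k=\lceil256\,\varepsilon^2N/q\rceil,$$

with $q=1$ if $c=0$. Then $q\ge17\varepsilon$, and (18) gives $k\le257\varepsilon^2N/q\le qN$. Also $1/q\le32(c+\varepsilon)/\varepsilon$, so (18) gives $7k+1\le n$ if $\kappa$ is small.

Let $\xi=0$ with probability $1-q$. Otherwise let $\xi=(j,s)$ be uniform on $\{1,\dots,k\}\times\{-1,1\}$. Write $g(z,\xi)=g(z,j,s)$ for $\xi=(j,s)$, and $g(z,0)=0$. Define

$$\ell(z,0)=\frac1{2N}\sum_{i=1}^ka_i,\qquad\ell(z,(j,s))=sa_j+\ell(z,0),$$

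and choose $\iota$ as in Case 2. For $x=(z,y)\in X:=Z\times[0,1]$, set

$$f=cg+y-\iota\ell,\qquad G=y-1-g,\qquad Y=-1-\tfrac12\mathbf 1\{\xi\ne0\}+2\varepsilon.$$

The function $f+cG$ is affine, so Assumption 2.1(c) holds. Since $G\le0$ on $X$,

$$H(x,0,\xi)=g(z,\xi)-\tfrac12\mathbf 1\{\xi\ne0\}-y+2\varepsilon.$$

For every $v$ we have $g(z_v,j,s)-1/2=-sv_j/2$, and hence

$$PH((z_v,y),0)=2\varepsilon-y.\tag{19}$$

Thus $(z_v,1)$ has Slater margin at least $1/2$, whereas $(z_v,0)$ is never an $\varepsilon$-solution.

Let $M_j$ be the sum of the signs $s$ observed with index $j$, and let $W=\sum_j|M_j|$. Put $v_j=\operatorname{sign}(M_j+1/2)$ and $\tilde x=(z_v,0)$. By Lemma 3.6(i), $\tilde x$ is the unique minimizer of $y-\iota P_N\ell(z)$ over $X$. Moreover,

$$P_NH(\tilde x,0)=2\varepsilon-\frac W{2N}.\tag{20}$$

Each $M_j$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. With $\sigma^2=qN/k\ge1$, we have

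$$\mathbb EM_j^2=\sigma^2,\qquad\mathbb EM_j^4\le\sigma^2+3\sigma^4\le4\sigma^4.$$

Hölder's inequality gives $\mathbb E|M_j|\ge\sigma/2$. Therefore $\mathbb EW\ge k\sigma/2$, while $\mathbb EW^2\le k^2\sigma^2$. The Paley–Zygmund inequality yields

$$\operatorname{Prob}\Big\{W\ge\tfrac14\sqrt{kqN}\Big\}\ge\frac1{16}.\tag{21}$$

On this event $W\ge4\varepsilon N$, so $\tilde x$ is feasible for the SAA problem by (20). If $c=0$, it is then the unique SAA solution, and (19) proves the claim.

Suppose that $c>0$, and let $N'$ count the nonzero observations. Since $g\ge0$ and $\tilde x$ minimizes the other terms of $P_Nf$,

$$P_Nf(\tilde x)-\min_XP_Nf\le c\,P_Ng(z_v)=\frac{c\,(N'-W)}{2N}\le\frac{cN'}{2N}.$$

By Markov's inequality, $N'\le32qN$ with probability at least $31/32$. In that case the last bound is at most $16cq\le\varepsilon/2$. Together with (21), this shows that $\tilde x\in S_{\varepsilon/2}(P_N)$ with probability at least $1/32>\beta$. By (19), SAA then fails. ■

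Theorems 3.3 and 3.7 together show that (4) is the worst case sample size, up to absolute constants, for $\varepsilon,\beta,\gamma\le\kappa$.

**Remark 3.8** We close with three comments on the scope of these results.

(i) Take the problem of Case 3 with $q=1$ and any $k\le N$, and replace its cost by $-G$. It has $c=1$, a constant Slater margin and dimension $n=7k+1$. By (19)–(21), $\mathscr D(P,P_N)\ge\frac18\sqrt{k/N}$ with probability at least $1/16$. The full pseudometric therefore needs order $n/\varepsilon^2$ samples to fall below $\varepsilon$, in the same class where SAA succeeds with order $n/\varepsilon+1/\varepsilon^2$.

(ii) In Case 2 we have $G\ge Y$ everywhere, so that example also applies to (16). For fixed $\beta<1/2$ and small $\varepsilon$, Corollary 3.5 is therefore sharp when $n\ge\varepsilon^{-3}$. We do not claim that the exponent $2/3$ is sharp for smaller $n$.

(iii) For $0<c<1/544$, the lower bound uses an $\varepsilon/2$-optimal SAA solution. We have not determined whether exact solutions need fewer samples in that range.

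## 4 Appendix

Relative deviation bounds of the following kind are standard with an additional logarithmic factor. Chaining with approximations from below avoids that factor, which is needed to match Theorem 3.7.

**Lemma 4.1** *Let $V$ be a subset of the ball of radius $2$ in $\mathbb R^d$. Let $r(z,\xi)\in[0,L]$ be measurable in $\xi$ and $L$-Lipschitz in $z\in V$. Let $u\ge1$ and $\lambda=(d+u)/N$. With probability at least $1-e^{-u}$,*

$$|(P-P_N)r(z)|\le C\Big(\sqrt{L\lambda\,P_Nr(z)}+L\lambda\Big),\qquad\forall z\in V.$$

**Proof.** By scaling, assume $L=1$. For $k\ge0$, choose a $2^{-k}$-net of $V$ with at most $2^{(k+3)d}$ points, and let $\pi_kz$ be a nearest net point to $z$. Define

$$r_k(z,\xi):=\big(r(\pi_kz,\xi)-2^{-k}\big)_+.$$

Then $r_0=0$ and $(r-2^{1-k})_+\le r_k\le r$. The increments $h_k:=r_k-r_{k-1}$, $k\ge1$, therefore satisfy

$$r=\sum_{k\ge1}h_k,\qquad|h_k|\le\min\{r,2^{2-k}\},\qquad Ph_k(z)^2\le2^{2-k}Pr(z).\tag{22}$$

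As $z$ varies, $h_k(z,\cdot)$ ranges over at most $2^{2(k+3)d}$ functions.

Bernstein's inequality [2, Section 2.8] states that a bounded function $h$ satisfies

$$|(P-P_N)h|\le\sqrt{2s\,Ph^2/N}+s\|h\|_\infty/N$$

with probability at least $1-2e^{-s}$. Apply it to each increment of level $k$ with

$$s=s_k:=2(k+3)d+k+1+u\le10k(d+u).$$

The total probability of failure is at most $2e^{-u}\sum_{k\ge1}e^{-k-1}\le e^{-u}$. Outside this event, (22) gives, for every $z\in V$,

$$D(z):=|(P-P_N)r(z)|\le C\sum_{k\ge1}\Big(\sqrt{k2^{-k}\lambda\,Pr(z)}+k2^{-k}\lambda\Big)\le C\Big(\sqrt{\lambda\,Pr(z)}+\lambda\Big).$$

Finally, substitute $Pr(z)\le P_Nr(z)+D(z)$ and use $C\sqrt{\lambda D(z)}\le D(z)/2+C^2\lambda/2$. Moving $D(z)/2$ to the left side proves the lemma. ■
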